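# Optimal Rates for Quasi-Stochastic Approximation at Almost Every Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stochastic approximation (QSA) solves root finding problems using a deterministic probing signal in place of noise. Chen, Devraj, Bernstein and Meyn obtained a finite-$t$ approximation of its error by assuming that a family of Poisson equations can be solved. Later work reached the rate $T^{-2+\varepsilon}$ under further assumptions of this kind. This paper finds the optimal exponent when the probing signal has $K$ frequencies and the vector field has Sobolev regularity $s\ge 0$ in the probing variable. It is

$$
\beta=\frac{s+K/2}{K-1}\quad\text{for the QSA ODE},\qquad \beta=\frac{s+K/2}{K}\quad\text{for its Euler recursion.}
$$

There are four conclusions.

(i) For a minimal, uniquely ergodic probing flow and continuous data, the finite-$t$ approximation holds if and only if a single Poisson equation, at the root, has a continuous solution.

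(ii) For almost every choice of frequencies and phases, the approximation holds whenever $\beta>1$. It can fail when $\beta<1$.

(iii) For almost every such choice and every gain exponent $\rho\in(\frac12,1)$, a weighted average of the unmodified trajectory has error $O(T^{-\beta+\varepsilon})$ for all $\varepsilon>0$. The weights depend only on $\rho$. No Poisson equation is assumed, and the field may be discontinuous in the probing variable.

(iv) No adaptive randomized method has a better exponent, if its probe moves at bounded speed (ODE) or samples at a bounded rate (recursion).

## 1 Introduction

The problem is to find a root $\theta^*\in\mathbb R^d$ of the mean vector field $\bar f(\theta)=\int f(\theta,x)\,dx$, where $x$ ranges over the torus $\mathbb T^K=\mathbb R^K/\mathbb Z^K$. We study the QSA ODE and its Euler recursion,

$$
\tfrac{d}{dt}\Theta_t=a_tf(\Theta_t,\xi_t),\qquad\qquad \Theta_{t+1}=\Theta_t+a_tf(\Theta_t,\xi_t), \tag{1}
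$$

started at $t=1$. The gain and probing signal are

$$
a_t=g\,t^{-\rho}\quad(g>0,\ 0<\rho\le1),\qquad\qquad \xi_t=\phi+\omega t \pmod 1 . \tag{2}
$$

Mixtures of sinusoids or sawtooth waves are functions of $\xi_t$, so they are included. Put $D=K-1$ for the ODE (where $K\ge2$) and $D=K$ for the recursion, and let

$$
\beta=\frac{s+K/2}{D}\ \ge\ \frac12 . \tag{3}
$$

The main theorem of Chen, Devraj, Bernstein and Meyn [1, Thm. 3.1] states that $(\Theta_t-\theta^*)/a_t$ is asymptotically a constant $\bar Y$ plus a bounded oscillation. Its hypotheses include solvability of Poisson's equation for $f(\theta,\cdot)$ and $\partial_\theta f(\theta,\cdot)$ at every $\theta$, and a further ergodic bound for a product term. They also show that Ruppert–Polyak averaging is limited by the bias $\bar Y$, and they ask whether an Euler approximation can destroy the rate $1/t$.

**Contributions.**

**1.** The ergodic hypotheses of [1] are reduced to one Poisson equation, which is also necessary (Theorem 3.1). For almost every $(\omega,\phi)$, it is solvable when $f(\theta^*,\cdot)\in H^s$ with $\beta>1$. For $\beta\le1$, the gain $g/t$ with $g$ large gives error $O(t^{-\beta+\varepsilon})$ (Theorem 3.2).

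**2.** A weighted average has error $O(T^{-\beta+\varepsilon})$ for every $s\ge0$, whether or not $\bar Y$ exists or vanishes (Theorem 3.3). This is the principal result.

**3.** The exponent $\beta$ is optimal among all adaptive randomized methods (Theorem 3.4). As a consequence, discretization does destroy the rate $1/t$ when $K/2-1<s<K/2$.

The phrase "almost every" matters. No deterministic method can guarantee an error smaller than order $T^{-s/D}$ over a ball of $C^s$ (Section 2.1). Drawing $(\omega,\phi)$ at random, once, improves this exponent by $K/(2D)\ge\frac12$.

**Literature review.** Three lines of work are relevant.

**1. Quasi-stochastic approximation.** Convergence with low-discrepancy inputs is treated in [4]. The closest work after [1] is that of Lauand and Meyn [2]. They obtain error $O(T^{-2\rho})$ for $\rho\in(\frac12,1)$ by combining averaging [5] with either special frequencies or a second, time-reversed run. They assume three Poisson equations, verified for analytic data and explicit frequencies. Constant gains are treated in [3]. The exponent obtained here exceeds theirs once $\beta\ge2$ and is unbounded for smooth $f$, but our frequencies are generic rather than explicit.

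**2. Ergodic averages on the torus.** Without feedback, the problem is numerical integration. Beck [6] found the exponent $K/(2K-2)$ for $L^2$ functions along almost every linear flow. Almost-everywhere rates for plain and weighted Kronecker sums are due to Colzani [7] and to Colzani, Gariboldi and Monguzzi [8]. Appendix B adapts estimates of this type. Borda [9] proved bounded error for linear flows and polytopes. Smooth windows are studied in [10], and rates uniform over classes of functions in [11]. What is new here is that the integration exponent survives nonlinear feedback and multiplicative noise.

**3. Optimal randomized methods.** The rate $n^{-1/2-s/K}$ for randomized integration is Bakhvalov's [12], and our lower bound adapts his random-sign construction. The recent preprint [13] attains the optimal rate $n^{-1/2-1/K}$ in stochastic optimization with Lipschitz data, using a method that reuses past gradients. That exponent is the discrete case $s=1$ of (3). Here every $s$ is covered, with the ordinary recursion. Our moment conditions on the window are a form of Richardson extrapolation, used for SGD in [14]. The proofs also use classical averaging [15] and the Fourier cutoff of KAM theory.

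**Organization.** Section 2 gives two examples. Section 3 states the results and outlines the main proof. Section 4 applies them to gradient-free optimization, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Simple Examples

Write $\chi_k(x)=e^{2\pi i k\cdot x}$, let $h_k$ be the Fourier coefficients of $h$, and let $\langle h\rangle$ be its mean. The norm $|k|$ is the maximum norm. The space $H^s$ consists of those $h\in L^2$ with $\sum|k|^{2s}|h_k|^2<\infty$.

### 2.1 Quasi Monte-Carlo

If $f(\theta,x)=h(x)-\theta$, then $\theta^*=\langle h\rangle$. Divide the torus into cubes of side $1/R$, with $R$ a large multiple of $T^{1/D}$. By time $T$ the probe has missed half of them. Positive bumps of height $R^{-s}$ in the missed cubes are invisible to the algorithm, yet they move $\theta^*$ by order $T^{-s/D}$.

That function depends on the path. If instead $h$ is fixed before $\omega$ is drawn, the modes with $|k|\ll R$ oscillate many times by time $T$, and a smooth window removes them. Each higher mode is resonant only with probability of order $|k|^{D-K}/T$. This suggests a mean square error of $R^{-2s+D-K}/T\approx T^{-2\beta}$.

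### 2.2 Multiplicative noise

Take the ODE with $f(\theta,x)=(-1+\sin 2\pi x_1)\theta+\cos2\pi x_1$ and $\rho<1$. Then $\theta^*=0$, and (5) below gives

$$
\Theta_t=\frac{a_t}{2\pi\omega_1}\Big[\tfrac12+\sin2\pi(\phi_1+\omega_1t)\Big]+o(a_t).
$$

Any fixed non-negative window leaves an error of order $a_T$. The windows used below therefore change sign.

## 3 Main Results

### 3.1 Assumptions

The first two assumptions are always in force.

**(A1)** The function $f$ is Borel, and $b(x):=f(\theta^*,x)$ is bounded with $\langle b\rangle=0$. There is a bounded matrix function $A$ such that
$$\sup_x\|f(\theta,x)-b(x)-A(x)(\theta-\theta^*)\|=o(\|\theta-\theta^*\|)\quad\text{as }\theta\to\theta^*.$$
The matrix $A^*=\langle A\rangle$ is Hurwitz.

**(A2)** The solution of (1) under consideration converges to $\theta^*$. Solutions of the ODE are understood to be locally absolutely continuous.

Convergence is also a standing assumption for the rate results of [1], whose appendix gives sufficient conditions. The next assumption is used only for averaging.

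**(A3)** There is a polynomial $F(\theta,x)=\sum_\alpha f_\alpha(x)(\theta-\theta^*)^\alpha$, with bounded coefficients $f_\alpha\in H^s$, such that
$$\sup_x\|f(\theta,x)-F(\theta,x)\|=O(\|\theta-\theta^*\|^m)\quad\text{as }\theta\to\theta^*,\qquad m=\max(2,\beta/\rho).$$

Poisson's equation for $b$ is

$$
\hat b(\xi_\tau)-\hat b(\xi_t)=\int_\tau^t b(\xi_r)\,dr,\qquad\langle\hat b\rangle=0. \tag{4}
$$

For the recursion, time integrals $\int_\tau^t$ always mean sums over $\tau,\dots,t-1$. Let $\kappa=0$ if $\rho<1$, and $\kappa=1/g$ if $\rho=1$. The finite-$t$ approximation is

$$
\Theta_t=\theta^*+a_t[\bar Y-\hat b(\xi_t)]+o(a_t),\qquad \bar Y=(A^*+\kappa I)^{-1}\langle A\hat b\rangle . \tag{5}
$$

This is the conclusion of [1, Thm. 3.1], with the oscillation centered as in [2]. In that setting, integration by parts identifies $\langle A\hat b\rangle$ with the vector $\bar\Upsilon$ of [1].

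### 3.2 Main results

The first theorem allows general probing signals.

**Theorem 3.1.** *Consider the ODE, with $\xi$ an orbit of a continuous flow on a compact metric space. Suppose that the flow has a unique invariant probability measure, which defines $\langle\cdot\rangle$, and that $b$ and $A$ are continuous.*

*(i) If (4) has a continuous solution and $A^*+\kappa I$ is Hurwitz, then (5) holds.*

*(ii) If the flow is minimal and $\Theta_t-\theta^*=O(a_t)$ for one solution, then (4) has a continuous solution.*

From now on $\xi$ is given by (2), and the results apply to both the ODE and the recursion. The exceptional null sets may depend on $f$, but not on the solution.

**Theorem 3.2.** *The following hold for almost every $(\omega,\phi)\in\mathbb R^K\times\mathbb T^K$.*

*(i) Suppose that $b\in H^s$ with $\beta>1$, or more generally that*

$$
\sum_{k\ne0}\|b_k\|\,|k|^{D-K}\log(2|k|)<\infty . \tag{6}
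$$

*Suppose also that $A^*+\kappa I$ is Hurwitz, and that either $\rho>\frac12$ or $A$ is Riemann integrable. Then (5) holds, with $\hat b$ continuous.*

*(ii) Suppose that $b\in H^s$ with $\beta\le1$, that $\rho=1$, and that $\beta I+gA^*$ is Hurwitz. Then $\Theta_t-\theta^*=O(t^{-\beta+\varepsilon})$ for every $\varepsilon>0$.*

For averaging, fix $\rho<1$ and let $\Gamma=\{i\rho+j(1-\rho):i,j\in\mathbb Z_+\}$. A *window family* consists of smooth functions $w_T$, supported in $[\frac12,1]$, such that

- $\int w_T=1$;
- for each $\gamma\in\Gamma\setminus\{0\}$, we have $\int w_T(u)u^{-\gamma}du=0$ for all large $T$;
- for each $n$ and $\varepsilon>0$, we have $\|w_T\|_{C^n}=O(T^\varepsilon)$.

Such families exist. Let $\psi$ be smooth, positive on $(\frac12,1)$ and zero elsewhere. The finitely many functions $u^{-\gamma}$ with $\gamma\in\Gamma$, $\gamma\le n$ have an invertible Gram matrix in $L^2(\psi\,du)$. Hence some combination $w^{[n]}=\psi\sum c_\gamma u^{-\gamma}$ meets the moment conditions for $\gamma\le n$. Take $w_T=w^{[n]}$, with $n\le\log T$ the largest integer such that $\|w^{[n]}\|_{C^n}\le\log T$.

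The estimator is

$$
\Theta^{\mathrm W}_T=\frac1T\int w_T(t/T)\,\Theta_t\,dt . \tag{7}
$$

**Theorem 3.3.** *Suppose that (A3) holds, $\rho\in(\frac12,1)$ and $g>0$. Then for almost every $(\omega,\phi)$ and every $\varepsilon>0$,*

$$
\Theta^{\mathrm W}_T-\theta^*=O(T^{-\beta+\varepsilon}).
$$

The lower bound already holds for $f(\theta,x)=h(x)-\theta$, where observing $f$ amounts to observing $h$. A *procedure* uses a random seed and produces, for each $T$, a set $S_T\subset\mathbb T^K$ of visited points and a measurable estimate $\hat\theta_T$. Both may depend on $h$, but neither changes if $h$ is altered outside $S_T$.

In the continuous case ($D=K-1$), $S_T$ is a curve of length at most $\Lambda T$. In the discrete case ($D=K$), it has at most $\Lambda T$ points. The constant $\Lambda<\infty$ may depend on the seed.

**Theorem 3.4.** *For each $s\ge0$ and each procedure, there is a continuous $h\in H^s$ such that almost surely*

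$$
\limsup_{T\to\infty}\,T^{\beta+\varepsilon}\,|\hat\theta_T-\theta^*|=\infty\qquad\text{for every }\varepsilon>0 .
$$

Taking $(\omega,\phi)$ as the seed shows that the exponents in Theorems 3.2(ii) and 3.3 are sharp. There are two further consequences.

- *The threshold for (5).* Let $\beta<1$, and apply the theorem to the plain time average along the flow. This gives $b\in H^s$ for which (4) has no continuous solution, for almost every $(\omega,\phi)$. By Theorem 3.1(ii), the ODE error is then not $O(a_t)$ for any $\rho$.
- *The cost of discretization.* Let $K/2-1<s<K/2$. The ODE attains the rate $1/t$ by Theorem 3.2(i). Every scheme with boundedly many evaluations per unit time misses that rate for some $h\in H^s$.

### 3.3 Proof outline

Theorems 3.1 and 3.2 follow from a change of variables and a stability lemma. Theorem 3.3 is harder, because repeated solution of Poisson's equation would exhaust the regularity of $f$. We instead split $F=F^\flat+F^\sharp$ at a Fourier cutoff $R$ slightly below $a_T^{-1/D}$.

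For $F^\flat$, averaging can be carried to any order. It gives an approximate solution $U$ whose bias is a combination of powers $t^{-\gamma}$, which the window removes.

The part $F^\sharp$ acts like weak white noise. The deviation $\delta=\Theta-U$ has mean square at most about $T^{-\beta}$, which is too large for a direct bound on its average. An adjoint equation converts that average into a linear functional of $F^\sharp$ and quadratic errors. Young's inequality controls the quadratic errors pathwise, so the dependence of $\delta$ on $(\omega,\phi)$ causes no difficulty. The linear functional sees only modes above a second cutoff near $T^{1/D}$, and these contribute about $T^{-\beta}$.

## 4 Gradient-Free Optimization

The two-measurement algorithm of [1], with loss $L$ and probing waveform $G:\mathbb T^K\to\mathbb R^d$, has vector field

$$
f(\theta,x)=-\frac1{2\varepsilon_0}G(x)\big[L(\theta+\varepsilon_0G(x))-L(\theta-\varepsilon_0G(x))\big].
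$$

Suppose that it converges to a root $\theta^*$ with $A^*$ Hurwitz, and take $\rho=1$ with $g$ large. The statements below hold for almost every $(\omega,\phi)$. They concern the distance to $\theta^*$, which in general differs from the minimizer of $L$.

*Sinusoidal probing.* If $G$ is smooth and $\nabla L$ is merely Lipschitz, then (A1) holds and $b\in H^2$. For $K\le5$, the ODE satisfies (5). For $K\ge6$, its error is $O(t^{-(K+4)/(2K-2)+\varepsilon})$.

*Sawtooth probing.* Suppose that $G$ is affine in the fractional parts of $x_1,\dots,x_K$, and that $L\in C^K$. One integration by parts in each variable with $k_i\neq0$ gives $\|b_k\|\le C\prod_i\max(1,|k_i|)^{-1}$. The factor $|k|^{-1}$ in (6) then makes the series converge for the ODE. So (5) holds in every dimension, with error $O(1/t)$ and no logarithmic factor, although $f$ is discontinuous in $x$.

## 5 Conclusions

With randomly drawn frequencies and phases, one weighted average of ordinary QSA attains the optimal exponent at every level of Sobolev regularity. Several questions remain.

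- We do not identify the exact sub-polynomial factor in the rate, or decide whether (5) holds at $\beta=1$.
- The results are asymptotic. Windows with many vanishing moments have large norms, so their design for moderate $T$ needs study.
- For fixed $s$, the exponent tends to $\frac12$ as $K\to\infty$. It would be useful to have a version of Theorem 3.3 for mixed smoothness, with an exponent independent of $K$.

# Appendices

Appendix A and Sections C.1 and C.2 are written for the ODE, with $\theta^*=0$. Section C.3 gives the changes for the recursion. Appendix B and Section C.4 treat both cases together.

Let $\|X\|_{p,J}$ denote the $p$-variation of $X$ on an interval $J$, that is, the supremum of $(\sum\|X_{t_{i+1}}-X_{t_i}\|^p)^{1/p}$ over partitions. Integration by parts on each subinterval gives

$$
\Big\|\int^{\,\cdot}\mu\,dM\Big\|_{p,J}\le\Big(\sup_J\|\mu\|+\int_J\|\dot\mu\|\Big)\|M\|_{p,J}. \tag{8}
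$$

The same bound holds with the oscillation $\operatorname{osc}_J$ in place of $\|\cdot\|_{p,J}$. Young's inequality [16] states that for $1\le p<2$,

$$
\Big|\int_JX\,dM\Big|\le C_p\big(\sup_J|X|+\|X\|_{p,J}\big)\|M\|_{p,J}. \tag{9}
$$

It holds for continuous functions and for finite sums.

## A Stability of Linear QSA

Say that a bounded signal $h_t$ *averages to* $\bar h$ if the solutions of $\dot q=a_t(h_t-q)$ converge to $\bar h$. This property is linear in $h$, passes to uniform limits, and is unaffected by $o(1)$ terms.

**Lemma A.1.** *A bounded signal averages to $\bar h$ in either of these cases:*

*(a) $a_t\int_1^t(h-\bar h)\to0$;*

*(b) $H^{-1}\int_t^{t+H}h\to\bar h$ as $H\to\infty$, uniformly in $t$.*

*Proof.* Take $\bar h=0$. For (a), put $S_t=\int_1^th$ and $z=q-aS$. Then $\dot z=-a[z+aS(1+\dot a/a^2)]=-a[z+o(1)]$, so $z\to0$ and $q\to0$.

For (b), the difference between $h$ and its moving average of length $H$ has bounded integral, so (a) applies to it. The moving average is uniformly small for large $H$. ∎

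**Lemma A.2.** *Suppose that $A_t$ averages to $\bar A$, with $\bar A+\varrho I$ Hurwitz and $\varrho>0$. There are $\varepsilon_1>0$, $t_0$ and $C$ with the following property. On any interval in $[t_0,\infty)$ where $\|E_t\|\le\varepsilon_1$, the transition matrix of $\dot x=a_t(A_t+E_t)x$ satisfies*

$$
\|\Phi(t,\tau)\|\le C\exp\Big(-\varrho\int_\tau^ta\Big),\qquad t\ge\tau .
$$

*If $E_t\to0$ and $e_t$ averages to zero, then every solution of $\dot x=a_t[(A_t+E_t)x+e_t]$ tends to zero.*

*Proof.* Let $\dot Q=a(A_t-\bar A-Q)$, so that $Q\to0$. For the homogeneous equation, $y=(I-Q)x$ satisfies

$$
\dot y=a\,[\bar A+Q+E-Q(A_t+E)](I-Q)^{-1}y .
$$

The matrix multiplying $ay$ is $\bar A+O(\|Q\|+\varepsilon_1)$. A quadratic Lyapunov function for $\bar A+\varrho I$ gives the bound.

For the last claim, let $\dot q=a(e-q)$, so that $q\to0$. Then $x-q$ solves the same equation with $e$ replaced by $(A_t+E_t+I)q=o(1)$. Variation of constants gives $x-q\to0$. ∎

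For $\rho<1$ and $N$ a large power of two, put $\mathcal I=[N/4,N]$ and $\mathcal I'=[N/8,N]$. Divide $\mathcal I'$ into consecutive *blocks* $J_i$, whose common length is the power of two in $(N^\rho/2,N^\rho]$.

**Lemma A.3.** *In the setting of Lemma A.2, suppose that $\dot x=a_t(A_t+E_t)x+\dot W$ on $\mathcal I'$, with $\|E_t\|\le\varepsilon_1$ and $\|x_{N/8}\|\le1$. Then, with $C,c>0$ independent of $N$,*

$$
\sum_{J_i\subset\mathcal I}\sup_{J_i}\|x\|^2\le C\sum_{J_i\subset\mathcal I'}(\operatorname{osc}_{J_i}W)^2+Ce^{-cN^{1-\rho}} .
$$

*Proof.* The integral of $a_t$ over a block lies between two positive constants. Use variation of constants, and apply (8) with $\mu_\tau=\Phi(t,\tau)$ on each block. For $t\in J_i\subset\mathcal I$ this gives

$$
\|x_t\|\le Ce^{-cN^{1-\rho}}+C\sum_{j\le i}e^{-c(i-j)}\operatorname{osc}_{J_j}W .
$$

Convolution with a summable sequence is bounded on $\ell^2$. ∎

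## B Probing with Generic Frequencies

To prove almost-everywhere statements, it suffices to take $\phi$ uniform on $\mathbb T^K$ and $\omega$ independent and uniform on $[-n,n]^K$, for each integer $n$. The functions $h$ below are bounded, Borel and non-random.

Let $h^{\le R}$ be the Fourier sum over $|k|\le R$, and let $h^{>R}=h-h^{\le R}$. The Dirichlet kernel bound gives $\|h^{\le R}\|_\infty\le C\log^K(2R)\|h\|_\infty$.

For the ODE, put $\mathcal D=\omega\cdot\partial_x$ and $\lambda_k=2\pi ik\cdot\omega$. For the recursion, put $\mathcal Dh=h(\cdot+\omega)-h$ and $\lambda_k=\chi_k(\omega)-1$. In both cases write $\mathcal D^{-1}h=\sum_{k\ne0}h_k\chi_k/\lambda_k$.

For the ODE, $k\cdot\omega$ has density at most $C/|k|$. For the recursion, it is uniform modulo one. Hence

$$
\mathsf P(|\lambda_k|\le r)\le Cr|k|^{D-K},\qquad \mathsf E\Big|\int_\tau^t\chi_k(\omega r)\,dr\Big|^2\le C(t-\tau)|k|^{D-K}, \tag{10}
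$$

where the second bound uses Plancherel's theorem.

**Lemma B.1.** *Each of the following holds almost surely.*

*(i) For every $\varepsilon>0$, $\inf_{k\neq0}|k|^{D+\varepsilon}|\lambda_k|>0$.*

*(ii) If $b$ satisfies (6), then $\sum_{k\neq0}\|b_k\|/|\lambda_k|<\infty$.*

*(iii) If $h\in H^s$, then $\sum_{0<|k|\le R}|h_k|/|\lambda_k|=O(R^{D(1-\beta)_++\varepsilon})$ for every $\varepsilon>0$.*

*Moreover, (6) holds if $b\in H^s$ and $\beta>1$.*

*Proof.* Part (i) follows from (10) and Borel–Cantelli. Since $|\lambda_k|\le C|k|$, summing (10) over dyadic values of $r$ gives

$$
\mathsf E\big[|\lambda_k|^{-1};\,|\lambda_k|\ge|k|^{-D-1}\big]\le C|k|^{D-K}\log(2|k|).
$$

Together with (i), this proves (ii). By Cauchy–Schwarz, the sequence $|h_k||k|^{-\zeta}$ satisfies (6) whenever $\zeta>D-K/2-s=D(1-\beta)$. This gives (iii) and the last claim. ∎

By (10) and Parseval's identity in $\phi$, if $h_k=0$ for $|k|\le R$ then

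$$
\mathsf E\Big|\int_\tau^th(\xi_r)\,dr\Big|^2\le C(t-\tau)R^{D-K}\|h\|_2^2 . \tag{11}
$$

Applied to $h^{>R}$ with $h\in H^s$, this gives the bound $C(t-\tau)\sigma_R^2$, where

$$\sigma_R^2=R^{-2s+D-K}=R^{-D(2\beta-1)}.$$

**Lemma B.2.** *Let $h\in H^s$ and $\eta>0$. For each power of two $N$, fix a non-random $R\in[1,N]$ and put $M_t=\int_0^th^{>R}(\xi_r)\,dr$. There is $p\in(1,2)$, depending only on $\eta$ and $s$, such that almost surely*

$$
\|M\|_{p,[0,N]}\le N^{1/2+\eta}\sigma_R\qquad\text{for all large }N .
$$

*Proof.* We use the Rademacher–Menshov decomposition. Take the dyadic partitions of $[0,N]$ down to mesh $N^{-n_0}$, where $n_0\ge2s+2$ is an integer. For the recursion, stop at mesh one. There are $O(\log N)$ levels. The sum $Q_j$ of squared increments of $M$ at level $j$ has mean at most $CN\sigma_R^2$.

Every interval is a union of at most two dyadic intervals per level and, for the ODE, at most two pieces shorter than $N^{-n_0}$. Disjoint intervals use disjoint pieces. By Cauchy–Schwarz,

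$$
\|M\|_{2,[0,N]}^2\le C\log N\Big(\sum_jQ_j+\|h^{>R}\|_\infty^2N^{1-n_0}\Big).
$$

Since $\sigma_R^2\ge N^{-2s-1}$, the right side has mean $O(N\sigma_R^2\log^2N)$. Markov's inequality and Borel–Cantelli give $\|M\|_{2,[0,N]}\le N^{1/2+\eta/2}\sigma_R$ for all large $N$.

Also $\|M\|_{1,[0,N]}\le N^2\le N^{s+2}\cdot N^{1/2}\sigma_R$ for large $N$. Hölder's inequality gives $\|M\|_p\le\|M\|_1^\vartheta\|M\|_2^{1-\vartheta}$ when $1/p=(1+\vartheta)/2$. Choose $\vartheta\in(0,1)$ with $\vartheta(s+2)\le\eta/2$. ∎

**Lemma B.3.** *If $h\in H^s$, then almost surely $\int_0^t[h(\xi_r)-\langle h\rangle]\,dr=O(t^{(1-\beta)_++\varepsilon})$ for every $\varepsilon>0$. If $\rho>\frac12$, then for any bounded $h$, the signal $h(\xi_t)$ almost surely averages to $\langle h\rangle$.*

*Proof.* For $t\in(N/2,N]$, split $h$ at $R=N^{1/D}$. Lemma B.1(iii) bounds the low modes. Lemma B.2 bounds the high modes, since $N^{1/2}\sigma_R=N^{1-\beta}$. For the second claim, take $s=0$ and use $\beta\ge\frac12$ and Lemma A.1(a). ∎

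## C Technical Proofs

### C.1 The finite-$t$ approximation

By (A1) and (A2), there is a matrix signal $E_t\to0$ such that

$$
\dot\Theta_t=a_t[b(\xi_t)+(A(\xi_t)+E_t)\Theta_t]. \tag{12}
$$

**Proposition C.1.** *Suppose that $A^*+\kappa I$ is Hurwitz and that a bounded $\hat b$ satisfies (4) along the given path. If $A(\xi_t)$, $\hat b(\xi_t)$ and $(A\hat b)(\xi_t)$ average to $A^*$, $0$ and $\langle A\hat b\rangle$ respectively, then (5) holds.*

*Proof.* Let $Y_t=\Theta_t/a_t+\hat b(\xi_t)$, and let $\kappa_t=\frac d{dt}(1/a_t)$, which tends to $\kappa$. By (4) and (12),

$$
\dot Y_t=a_t\big(A(\xi_t)+\kappa_tI+E_t\big)\big(Y_t-\hat b(\xi_t)\big).
$$

So $Y_t-\bar Y$ solves the forced equation of Lemma A.2, with $A_t=A(\xi_t)+\kappa I$ and $e_t=A_t(\bar Y-\hat b(\xi_t))+o(1)$. This forcing averages to $(A^*+\kappa I)\bar Y-\langle A\hat b\rangle=0$. ∎

*Proof of Theorem 3.1.* Under unique ergodicity, continuous functions of $\xi_t$ satisfy Lemma A.1(b). Proposition C.1 gives (i).

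For (ii), $Z=\Theta/a$ is bounded and $\dot Z_t=b(\xi_t)+o(1)$. Therefore, for each $H$,

$$\limsup_{t\to\infty}\Big\|\int_t^{t+H}b(\xi_r)\,dr\Big\|\le2\sup\|Z\|.$$

Minimality gives times $t_n\to\infty$ with $\xi_{t_n}\to\xi_1$. By continuity, $\|\int_1^{1+H}b(\xi_r)dr\|\le2\sup\|Z\|$ for every $H$. The Gottschalk–Hedlund theorem [17] completes the proof: on a compact minimal flow, a continuous function with bounded integrals along one forward orbit has a continuous solution of Poisson's equation. ∎

*Proof of Theorem 3.2.* (i) By Lemma B.1, $\hat b=-\mathcal D^{-1}b$ has an absolutely convergent Fourier series. For fixed times, the two sides of (4) have the same Fourier coefficients in $\phi$. Hence, for almost every $\phi$, (4) holds at all rational times, and then at all times by continuity.

The rotation is uniquely ergodic for almost every $\omega$, so Riemann integrable functions satisfy Lemma A.1(b). This covers $\hat b$, and also $A$ and $A\hat b$ when $A$ is Riemann integrable. If $\rho>\frac12$, apply Lemma B.3 to each $A\chi_l$, and approximate $\hat b$ uniformly by its Fourier sums. In either case Proposition C.1 applies.

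(ii) Lemma B.3 gives $S_t=\int_1^tb(\xi_r)dr=O(t^{1-\beta+\varepsilon})$, and shows that $A(\xi_t)$ averages to $A^*$. By (12), $X=\Theta-aS$ satisfies

$$\dot X=a_t(A(\xi_t)+E_t)X+O(t^{-1-\beta+\varepsilon}).$$

Lemma A.2 with $\varrho=\beta/g$ gives $\|\Phi(t,\tau)\|\le C(\tau/t)^\beta$. Variation of constants yields $X_t=O(t^{-\beta+\varepsilon})$, and $a_tS_t$ has the same bound. ∎

### C.2 Proof of Theorem 3.3

Absorb $g$ into $f$, so that $a_t=t^{-\rho}$. Since $\rho>\frac12$, every sufficiently small $\eta>0$ satisfies

$$
\eta<1-\rho,\qquad 2\beta(\rho-\eta)-\eta\ge\beta . \tag{13}
$$

Fix a rational $\eta$ of this kind. Let $N$ be the power of two with $T\in(N/2,N]$, and put

$$
a=N^{-\rho},\qquad R=N^{(\rho-\eta)/D},\qquad\text{so that}\quad aR^D=N^{-\eta}.
$$

Write $X\preceq Y$ if, for each $\varepsilon>0$, we have $X\le CN^\varepsilon Y$ for all large $N$. The constant may depend on $\varepsilon,\eta,\omega,\phi$, the window family and the solution. It does not depend on $N$, $T$, $t$ or the block.

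Let $F^\flat$ and $F^\sharp$ have coefficients $f_\alpha^\flat=f_\alpha^{\le R}$ and $f_\alpha^\sharp=f_\alpha^{>R}$. The constant and linear coefficients of $F$ are $b$ and $A$. Hence $\langle b^\flat\rangle=0$ and $\langle A^\flat\rangle=A^*$.

**Step 1: Symbols.** Put $u=t/T$. A *symbol* is a finite sum $c(t,x)=\sum_jv_j(u)c_j(x)$, where the $c_j$ are trigonometric polynomials of degree at most $CR$. We distinguish symbols by their *profiles* $v_j$, in which always $\gamma\in\Gamma$:

- in a *plain* symbol, each profile has the form $u^{-\gamma}$;
- in a *windowed* symbol, each profile has the form $u^{n-\gamma}w_T^{(n)}(u)$;
- a symbol of either kind is *positive* if every $\gamma$ is positive.

The $c_j$ may depend on $T$ and $\omega$. The constant $C$ and the list of indices $(n,\gamma)$ may not. The *size* of a symbol, in its given representation, is

$$
[c]=R^{K/2}\sum_j\|c_j\|_2 .
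$$

Cauchy–Schwarz gives $\|c_j\|_\infty\le CR^{K/2}\|c_j\|_2$, so $\|c(t,x)\|\preceq[c]$ for $t\in\mathcal I'$. We use three rules.

**(R1)** If $c'$ is plain, then $[cc']\preceq[c][c']$. Also $[f_\alpha^\flat c]\preceq[c]$ and $[\langle c\rangle]\le[c]$.

**(R2)** Each of the operators $a_t\mathcal D^{-1}$, $a_t^{-1}\partial_t$ and $\mathcal L:=\partial_t(\,\cdot\,/a_t)$ maps $c$ to a positive symbol of the same kind, of size $\preceq N^{-\eta}[c]$.

**(R3)** $[a_t\mathcal D^{-1}f_\alpha^\flat]\preceq N^{-\eta}$.

Rule (R1) follows from the sup-norm bound above and $\|f_\alpha^\flat\|_\infty\preceq1$.

For (R2), note that $a_t=T^{-\rho}u^{-\rho}$, and that $|\lambda_k|^{-1}\preceq R^D$ for $0<|k|\le CR$ by Lemma B.1(i). The other two operators equal $T^{\rho-1}u^{\rho-1}(u\partial_u)$ and $T^{\rho-1}u^{\rho-1}(u\partial_u+\rho)$. The operator $u\partial_u$ maps a profile to a combination of profiles with the same $\gamma$.

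For (R3), Lemma B.1(iii) with $s=0$ gives $\|\mathcal D^{-1}f_\alpha^\flat\|_2\preceq R^{D-K/2}$.

**Step 2: An approximate solution.** Define

$$\operatorname{Res}(U)=F^\flat(U,x)-a_t^{-1}(\partial_t+\mathcal D)U.$$

We construct a positive plain symbol $U$ with

$$
[U]\preceq N^{-\eta},\qquad[\operatorname{Res}(U)]\preceq N^{-\beta}. \tag{14}
$$

Start from $U=a_t\mathcal D^{-1}b^\flat$, which has size $\preceq N^{-\eta}$ by (R3). Its residual is $F^\flat(U)-b^\flat-a_t^{-1}\partial_tU$. This is positive and has size $\preceq N^{-\eta}$.

Given $U$ with residual $r$, put

$$
V_0=-(A^*)^{-1}\langle r\rangle,\qquad V_1=a_t\mathcal D^{-1}(r+A^\flat V_0),\qquad V=V_0+V_1 .
$$

Since $r+A^\flat V_0$ has mean zero, it equals $a_t^{-1}\mathcal DV$. Therefore

$$
\operatorname{Res}(U+V)=\{F^\flat(U+V)-F^\flat(U)-A^\flat V\}+A^\flat V_1-a_t^{-1}\partial_tV .
$$

We have $[V]\preceq[r]$, and the term in braces has size $\preceq([U]+[V])[V]$. So the new residual is positive and has size $\preceq N^{-\eta}[r]$. After $\lceil\beta/\eta\rceil$ corrections we obtain (14).

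**Step 3: An approximate adjoint.** Let $B=\partial_\theta F^\flat(U,x)$. Then $B-A^\flat$ is positive and plain, of size $\preceq N^{-\eta}$. For a matrix symbol $P$, define

$$
\operatorname{Res}^*(P)=w_T(u)I+\mathcal LP+a_t^{-1}\mathcal DP+PB .
$$

We construct a windowed symbol $P=P^0+P'$ with

$$
[P']\preceq N^{-\eta},\qquad[\operatorname{Res}^*(P)]\preceq N^{-\beta}. \tag{15}
$$

The coefficients of $P^0$ will be bounded constant matrices. The only term of $P$ with $\gamma=0$ will be $-w_T(A^*)^{-1}$.

Put $P^0=-\sum_{j=0}^{n-1}((-\mathcal L)^jw_T)(A^*)^{-j-1}$. Telescoping gives

$$
r^0:=w_TI+\mathcal LP^0+P^0A^*=((-\mathcal L)^nw_T)(A^*)^{-n}.
$$

Fix $n\ge1$ large enough that $[r^0]\preceq R^{K/2}N^{-n\eta}\le N^{-\eta}$. Start with $P'=-P^0a_t\mathcal D^{-1}A^\flat$, which has size $\preceq N^{-\eta}$ by (R3). Then

$$
\operatorname{Res}^*(P^0+P')=r^0+P^0(B-A^\flat)+\mathcal LP'+P'B ,
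$$

which is positive and has size $\preceq N^{-\eta}$.

Given a residual $r$, add to $P'$ the correction $V=V_0+V_1$, where

$$V_0=-\langle r\rangle(A^*)^{-1},\qquad V_1=-a_t\mathcal D^{-1}(r+V_0A^\flat).$$

The new residual is $\mathcal LV+V_1A^\flat+V(B-A^\flat)$. It is positive and has size $\preceq N^{-\eta}[r]$. Iterating gives (15).

Write $U_t=U(t,\xi_t)$, and similarly $P_t$ and $B_t$. By (14) and (15), on $\mathcal I'$,

$$
\|U_t\|\preceq N^{-\eta},\qquad\|P_t\|\preceq1,\qquad\|\dot U_t\|+\|\dot P_t\|\preceq a . \tag{16}
$$

The derivative bounds follow from the identities $\dot U_t=a_t[F^\flat(U_t,\xi_t)-\operatorname{Res}(U)]$ and $\frac d{dt}(P_t/a_t)=\operatorname{Res}^*(P)-w_TI-P_tB_t$.

**Step 4: The high modes and the Taylor remainder.** Let $M_t^\alpha=\int_0^tf_\alpha^\sharp(\xi_r)dr$. With $p$ from Lemma B.2, put $\nu_i=\sum_\alpha\|M^\alpha\|_{p,J_i}$. The $p$-th power of the $p$-variation is superadditive, and $p<2$. Hence, by (13),

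$$
a^2\sum_i\nu_i^2\preceq a^2N^{1+2\eta}\sigma_R^2=aN^{1+\eta-2\beta(\rho-\eta)}\le aN^{1-\beta}. \tag{17}
$$

Next we claim that

$$
\int_{\mathcal I'}\|(f-F)(\Theta_t,\xi_t)\|\,dt\preceq N^{1-\beta}. \tag{18}
$$

If $\beta>1$, then $\Theta_t=O(a_t)$ by Theorem 3.2(i), and (18) follows from $m\rho\ge\beta$.

If $\beta\le1$, apply Lemma A.3 to (12), with $\dot W=a_tb(\xi_t)$. The lemma applies because $A(\xi_t)$ averages to $A^*$, by Lemma B.3. By (8) and Lemma B.1(iii),

$$
\operatorname{osc}_{J_i}W\preceq aR^{D(1-\beta)}+a\nu_i\le a^\beta+a\nu_i .
$$

There are $O(aN)$ blocks, each of length at most $1/a$, and $a^{2\beta}\le N^{-\beta}$. With (17), this gives $\int_{\mathcal I}\|\Theta_t\|^2dt\preceq N^{1-\beta}$. Using this bound for both $N$ and $N/2$ proves (18), since $m\ge2$.

**Step 5: The deviation.** Let $\delta_t=\Theta_t-U_t$. On $\mathcal I'$,

$$
\dot\delta_t=a_t\big[F(\Theta_t,\xi_t)-F(U_t,\xi_t)+F^\sharp(U_t,\xi_t)+e_t\big], \tag{19}
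$$

where $e_t=(f-F)(\Theta_t,\xi_t)+\operatorname{Res}(U)(t,\xi_t)$. By (14) and (18), $\int_{\mathcal I'}\|e\|\preceq N^{1-\beta}$. Also $\|e_t\|\le1$ for large $N$.

Both $\Theta_t$ and $U_t$ tend to zero uniformly on $\mathcal I'$. The first difference in (19) is therefore $(A(\xi_t)+E_t')\delta_t$, with $\sup_{\mathcal I'}\|E'_t\|\to0$.

Let $\dot W=a_t[F^\sharp(U_t,\xi_t)+e_t]$. Since $F^\sharp(U_t,\xi_t)=\sum_\alpha U_t^\alpha\dot M^\alpha_t$, (8) and (16) give

$$
\|W\|_{p,J_i}\preceq z_i:=a\nu_i+a\int_{J_i}\|e\| .
$$

The last term is at most one, so it dominates its own square. With (17), this gives $\sum z_i^2\preceq aN^{1-\beta}$.

Put $\Delta_i=z_i+\sup_{J_i}\|\delta\|$. Lemma A.3 and (19) yield

$$
\sum_{J_i\subset\mathcal I}\Delta_i^2\preceq aN^{1-\beta},\qquad\int_{\mathcal I}\|\delta\|^2\preceq N^{1-\beta},\qquad\|\delta\|_{p,J_i}\preceq\Delta_i . \tag{20}
$$

**Step 6: Duality.** Expanding (19) about $U_t$ gives

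$$
\dot\delta_t=a_t\big[B_t\delta_t+F^\sharp(U_t,\xi_t)+\partial_\theta F^\sharp(U_t,\xi_t)\delta_t+e_t'\big],\qquad e'_t=e_t+O(\|\delta_t\|^2).
$$

The function $P_t$ vanishes outside $[T/2,T]\subset\mathcal I$, so the derivative of $P_t\delta_t/a_t$ has integral zero. This identity reads

$$
\int w_T\,\delta=\int PF^\sharp(U,\xi)+\int P\,\partial_\theta F^\sharp(U,\xi)\,\delta+\int\big[Pe'+\operatorname{Res}^*(P)\delta\big].
$$

The last integral is $\preceq N^{1-\beta}$, by (15), (20) and the bound on $\int\|e\|$.

Each component of the middle integral is a finite sum of scalar integrals $\int\mu\,\delta\,dM$. Here $\delta$ and $M$ stand for components of $\delta$ and $M^\alpha$, and (16) gives $|\mu|\preceq1$ and $|\dot\mu|\preceq a$. By (20),

$$\sup_{J_i}|\mu\delta|+\|\mu\delta\|_{p,J_i}\preceq\Delta_i.$$

Young's inequality (9) bounds the integral over $J_i$ by $\preceq\Delta_i\nu_i\le\Delta_i^2/a$. The sum over blocks is $\preceq N^{1-\beta}$. Consequently

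$$
\Big\|\,T\Theta_T^{\mathrm W}-\int\big[w_T(t/T)U_t+P_tF^\sharp(U_t,\xi_t)\big]dt\,\Big\|\preceq N^{1-\beta}. \tag{21}
$$

**Step 7: The remaining integral.** Each component of the integral in (21) is a sum of boundedly many terms

$$
\int v(t/T)\,c(\xi_t)\,h(\xi_t)\,dt ,
$$

in which

- $v(u)=u^{n-\gamma}w_T^{(n)}(u)$;
- $h$ is either $1$ or a component of some $f_\alpha^\sharp$;
- $c$ is either a bounded constant, or a trigonometric polynomial of degree at most $CR$ with $\|c\|_2\preceq R^{-K/2}$.

Put $R_1=N^{(1-\eta)/D}$, so that $R_1/R\to\infty$, and split $h=h^{\le R_1}+h^{>R_1}$.

*Low modes.* The polynomial $ch^{\le R_1}$ has degree at most $2R_1$ and coefficients $\preceq1$. For each of its nonzero modes, Lemma B.1(i) gives $T|\lambda_k|\ge N^{\eta/2}$ when $N$ is large. There are $O(N^K)$ modes, and each fixed derivative of $v$ is $\preceq1$. Repeated integration by parts makes their total contribution smaller than any power of $N$.

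The zero mode contributes nothing. If $\gamma>0$, integration by parts shows that $\int v$ is a multiple of $\int w_Tu^{-\gamma}du$, which vanishes for large $T$. If $\gamma=0$, the term comes from $-w_T(A^*)^{-1}b^\sharp$, and $ch^{\le R_1}$ has mean zero.

*High modes.* For $|l|\le CR$, put

$$
S_t^l=\int_0^t(\chi_lh^{>R_1})(\xi_r)\,dr,\qquad Z_l=\frac1N\int_0^N|S_t^l|^2dt .
$$

These depend on $N$, but not otherwise on $T$ or $c$. The function $\chi_lh^{>R_1}$ is non-random and has no modes with $|k|\le R_1/2$. By (11), $\mathsf EZ_l\le CN\sigma_{R_1}^2$. Markov's inequality and Borel–Cantelli give, almost surely,

$$
Z_0+R^{-K}\sum_{|l|\le CR}Z_l\preceq N\sigma_{R_1}^2\le N^{2-2\beta+2\beta\eta}.
$$

One integration by parts shows that $|\int v(t/T)\,dS_t^l|\preceq Z_l^{1/2}$. Expand $c=\sum c_l\chi_l$ and apply Cauchy–Schwarz. For either form of $c$, the high modes contribute

$$
\preceq\sum_l|c_l|Z_l^{1/2}\preceq N^{1-\beta+\beta\eta}.
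$$

This last step is pathwise, so $c$ may depend on $\omega$.

With (21), we obtain $\|\Theta_T^{\mathrm W}\|\preceq N^{-\beta+\beta\eta}$. Only countably many null sets were removed, and none depends on the solution. Letting $\eta\downarrow0$ through the rationals proves the theorem for the ODE. ∎

### C.3 The recursion

Read $\dot x_t$ as $x_{t+1}-x_t$, and replace integration by parts with summation by parts. The following are the only other changes.

*Stability.* In Lemma A.1 and Theorem 3.2(ii), the term $\dot a_tS_t$ becomes $\dot a_tS_{t+1}$, which has the same bound. In Lemma A.2, the product $Q_t(A_t+E_t)$ becomes $Q_{t+1}(A_t+E_t)$. The Lyapunov inequality gains a relative error $O(a_t^2)=o(a_t)$.

*The expansion.* In Proposition C.1, the equation for $Y$ gains the term $\kappa_t\dot\Theta_t=a_t[\kappa b(\xi_t)+o(1)]$. The signal $b(\xi_t)$ averages to zero by (4) and Lemma A.1(a).

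*The symbols.* Fix an integer $n_1\ge\beta$. In Step 2, use $\mathcal Dc=c(t,x+\omega)-c(t,x)$, and replace $\partial_tc$ by

$$
\sum_{j=1}^{n_1}\frac1{j!}\,\partial_t^jc(t,x+\omega).
$$

In Step 3, use $\mathcal Dc=c(t,x)-c(t,x-\omega)$, whose multipliers also have modulus $|\lambda_k|$, and replace $\partial_tc$ by

$$
-\sum_{j=1}^{n_1}\frac{(-1)^j}{j!}\,\partial_t^jc(t,x-\omega).
$$

Rule (R2) still holds. Translations preserve size. The $j$-th term of either operator in (R2) is $T^{\rho-j}u^{\rho-j}$ times a polynomial in $u\partial_u$, and $j-\rho\in\Gamma\setminus\{0\}$.

By Taylor's theorem, $\partial_t+\mathcal D$ now represents the forward difference of $U_t$ in Step 2, and the backward difference of $P_t/a_t$ in Step 3. The resulting errors in the two residuals are $\preceq N^{\rho-n_1-1}\le N^{-\beta}$ pointwise. Only pointwise bounds on the residuals are used after Step 3.

*Duality.* Step 6 uses the exact identity

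$$
\sum_t\frac{P_t}{a_t}(\delta_{t+1}-\delta_t)=-\sum_t\Big(\frac{P_t}{a_t}-\frac{P_{t-1}}{a_{t-1}}\Big)\delta_t .
$$

*Low modes.* In Step 7, Poisson summation gives

$$
\sum_tv(t/T)\chi_k(\omega t)=T\sum_{j\in\mathbb Z}\int v(u)e^{2\pi iTu(k\cdot\omega-j)}du .
$$

Since $|k\cdot\omega-j|\ge|\lambda_k|/2\pi$, the nonzero modes are negligible as before. For $k=0$, the sum is $T\int v$ up to an error smaller than any power of $N$. In particular, the weights in (7) sum to one up to such an error, which justifies the normalization $\theta^*=0$.

This proves Theorems 3.2 and 3.3 for the recursion. ∎

### C.4 Proof of Theorem 3.4

Fix a smooth bump supported in $(0,1)^K$, with positive integral. For each dyadic cube $Q$ of side $2^{-j}$, let $\psi_Q$ be its rescaled copy in $Q$, of the same height. Take independent uniform signs $\zeta_Q$, and put

$$
h=\sum_{j\ge1}j^{-2}2^{-js}\sum_{Q\text{ of side }2^{-j}}\zeta_Q\psi_Q .
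$$

The inner sum has $C^n$ norm $O(2^{jn})$ for each $n$. By interpolation, its $H^s$ norm is $O(2^{js})$. Thus $h$ is continuous and belongs to $H^s$ for every choice of signs.

Fix the seed, and let $T_j=\lceil2^{jD}/j\rceil$. The set $S_{T_j}$ meets at most $C(1+\Lambda T_j2^{j(K-D)})$ cubes of level $j$. For large $j$, this is fewer than half of the $2^{jK}$ cubes.

Condition on the signs at all other levels. Changing signs on unvisited cubes of level $j$ changes neither $S_{T_j}$ nor $\hat\theta_{T_j}$. The sign vectors of level $j$ therefore split into classes. Within a class, the estimate and the visited signs are fixed, and the remaining signs are free. On each class,

$$
\theta^*=\text{const}+c\,j^{-2}2^{-j(s+K)}\,\Sigma ,
$$

where $c>0$ and $\Sigma$ is a sum of at least $2^{jK-1}$ independent signs. Each value of $\Sigma$ has probability at most $C2^{-jK/2}$. Hence

$$
\mathsf P\big(|\hat\theta_{T_j}-\theta^*|\le j^{-4}2^{-j(s+K/2)}\big)\le C(j^{-2}+2^{-jK/2}).
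$$

The right side is summable. Since $s+K/2=D\beta$, for almost every choice of signs and all large $j$,

$$
|\hat\theta_{T_j}-\theta^*|>j^{-4}2^{-jD\beta}\ge j^{-4-\beta}\,T_j^{-\beta}.
$$

This holds for each seed. By Fubini's theorem, one fixed choice of signs works for almost every seed. Since $j=O(\log T_j)$, the theorem follows. ∎
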